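\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{theorem}[prop]{Theorem}
\newenvironment{Proof}[1][Proof]{\par\medskip\noindent{\em #1.} }{\hfill$\square$\par\medbreak}

\title{Surface measures of small sets on configuration spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the small-volume asymptotics of the isoperimetric function for the Houdr\'e--Privault surface measure on Poisson configuration spaces, and for its $L^p$ versions, $1<p\le 2$. The result is uniform over finite diffuse intensities with total mass bounded away from zero, and events of the form $\{\omega(B)\ge n\}$ are asymptotically optimal. When $p=2$ and the total mass exceeds a fixed multiple of $\log(1/a)$, the least surface measure at volume $a\to0$ is asymptotic to $\kappa_2\,a\sqrt{\log(1/a)}$ with $\kappa_2\approx1.942$, whereas Gaussian half-spaces give the constant $2$. The lower bound comes with a stability estimate.
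\end{abstract}

\noindent{\bf Key words:} Poisson measures, configuration spaces, surface measures, isoperimetric function, stochastic intensity.\\
{\em Mathematics Subject Classification.} 60G57, 60E15, 60H07, 28A75.

\section{Introduction}

An isoperimetric inequality tells how small the boundary of a set can be once its volume is prescribed. Under a Gaussian measure half-spaces are optimal, and the least surface measure at volume $a$ is $I(a)=\varphi(\Phi^{-1}(a))$, which is asymptotic to $a\sqrt{2\log(1/a)}$ as $a\to0$. On the discrete cube, Talagrand \cite{T} obtained dimension free bounds by weighting each boundary point with the square root of the number of its neighbors on the other side. Discrete inequalities involving $I$ were proved in \cite{B}, and for Poisson vectors in \cite{BG}.

Houdr\'e and Privault \cite{HP} carried this approach to the configuration space over $X$, under a Poisson measure $\pi$ with finite diffuse intensity $\sigma$. With $D$ the operator that records the effect of adding or removing a point, they consider
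$$
S_p(A)=E\Big[|D1_A|_{L^p(\frac{\sigma+\omega}{2})}\Big].
$$
Their surface measure $\pi_s(\partial A)$ is $S_2(A)$. They bound it from below by a multiple of $I(\pi(A))$; the factor stated in their Section~4 is $1/\sqrt2$. They also observe that $S_p(A)$ has no lower bound of order $\pi(A)\log(1/\pi(A))$.

In this paper we determine how far these statements can be improved for small sets. Let $1<p\le2$ and $1/p+1/q=1$, and put
\begin{equation}\label{Hpsi}
H(r)=r\log r-r+1,\qquad \psi(r)=|r-1|^p\,(1+r^{-1/q})^p .
\end{equation}
We show in Theorem~\ref{main} that as $a\to0$, uniformly for $\sigma(X)$ bounded away from zero,
\begin{equation}\label{intro}
\inf_{\pi(A)=a}S_p(A)\ \sim\ a\,\min\Big\{\Big(\frac{\lambda\psi(\rho)}2\Big)^{1/p}:\ \rho>1,\ 0<\lambda\le\sigma(X),\ \lambda H(\rho)=\log\frac1a\Big\}.
\end{equation}
The bound is asymptotically attained by events $\{\omega(B)\ge n\}$ with $\sigma(B)\sim\lambda$ and $n\sim\lambda\rho$.

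There are two regimes. The ratio $\psi/H$ has a unique minimum point $r_p$ in $(1,\infty)$. If $\sigma(X)\ge\log(1/a)/H(r_p)$, the optimal choice is $\rho=r_p$, whatever the available mass, and the right side of \eqref{intro} equals
$$
\kappa_p\,a\Big(\log\frac1a\Big)^{1/p},\qquad \kappa_p=\Big(\frac{\psi(r_p)}{2H(r_p)}\Big)^{1/p}.
$$
Otherwise $\lambda=\sigma(X)$ and $\rho>r_p$. For fixed $\sigma$ the infimum has order $a\log(1/a)/\log\log(1/a)$, so the logarithmic bound discussed in \cite{HP} fails by exactly an iterated logarithm.

For $p=2$ we have $r_2\approx2.025$ and $\kappa_2\approx1.942$. With an absolute constant $C$, for every finite diffuse $\sigma$ and every $A$ of positive probability,
\begin{equation}\label{free}
\pi_s(\partial A)\ge\pi(A)\Big(\kappa_2\sqrt{\log(1/\pi(A))}-C\Big),
\end{equation}
and $\kappa_2$ cannot be increased. Thus the best dimension free factor in front of $I(\pi(A))$, in the limit of small volume, is $\kappa_2/\sqrt2\approx1.373$. Events that approximate Gaussian half-spaces give the larger factor $\sqrt2$. It is more economical to ask that a region contain about twice its expected number of points. Theorem~\ref{stab} gives a converse: conditioning on a small set that nearly attains \eqref{free} produces almost all of its entropy at places where the intensity is multiplied by about $r_2$.

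The closest sharp result that we know concerns the inner boundary on the uniform cube. Durcik, Ivanisvili and Roos \cite[Th.~1.6]{DIR} show that its least square-root surface measure is asymptotic to $a\sqrt{\log_2(1/a)}$, the value for subcubes; see \cite{BIM,DIRX} for exact inequalities. The bounds of \cite{CCZ} cover non-uniform measures, with constants that depend on a lower bound for the marginals, which is lost in the Poisson limit. See also \cite{Y} for small-volume isoperimetry derived from logarithmic Sobolev inequalities. On Poisson space the inner and outer boundaries have to be estimated together, since separate bounds cannot give a constant larger than $1$ in \eqref{free}, cf.\ Sect.~\ref{s4}.

Our proof reveals the configuration along an interval, as in the martingale arguments of \cite{CHL,BM} and the pathwise analysis of \cite{EG}. The formula for entropy in terms of a stochastic intensity is classical, cf.\ \cite{W,BDM}, and was used for stability questions in \cite{ALS}. The new step is to test $D1_A$ against one weight on $A$ and another on $A^c$, chosen so that their $L^q$ norms grow at the same rate under the conditioned measure.

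The paper is arranged as follows. Sect.~\ref{s2} fixes the notation and describes the conditioned measure. The weights are constructed in Sect.~\ref{s3}. In Sect.~\ref{s4} we collect properties of $\psi$ and compute the surface measure of the events $\{\omega(B)\ge n\}$. Sect.~\ref{s5} proves \eqref{intro}, and Sect.~\ref{s6} proves \eqref{free} with a stability term. Two calculus lemmas are proved in the appendix.

\section{Preliminaries}\label{s2}

Let $X$ be a Polish space and $\sigma$ a finite diffuse measure on $X$, of total mass $m>0$. Let $\pi$ be the Poisson measure with intensity $\sigma$ on the space $\Omega$ of finite configurations, which we view both as sets and as counting measures. For $F:\Omega\to\mathbb R$ let
$$
D_xF(\omega)=\begin{cases}F(\omega)-F(\omega+\delta_x),&x\notin\omega,\\ F(\omega)-F(\omega-\delta_x),&x\in\omega.\end{cases}
$$
Throughout, $p\in(1,2]$ is fixed, $q=p/(p-1)$, and $H,\psi$ are given by \eqref{Hpsi}, with $H(0)=1$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line.

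\begin{definition}
For measurable $A\subset\Omega$ and $a\in(0,1)$, let
$$
S_p(A)=2^{-1/p}E\big[|D1_A|_{L^p(\sigma+\omega)}\big],\qquad J_p(a)=\inf_{\pi(A)=a}S_p(A).
$$
\end{definition}

Since $S_p(A^c)=S_p(A)$, results for $a\to0$ also cover $a\to1$. There is a Borel isomorphism from $X$ onto $[0,m]$ that carries $\sigma$ to Lebesgue measure \cite[Th.~17.41]{K}, and it preserves $S_p$. We therefore take $X=[0,m]$, with the usual filtration $({\cal F}_t)$.

Write $\omega_{<t}$, $\omega_{\le t}$, $\omega_{>t}$ for the restrictions of $\omega$. A jointly measurable process $u_t(\omega)$ that depends on $\omega$ only through $\omega_{<t}$ is predictable. We use the Mecke identity \cite[Th.~4.1]{LP}: for measurable $f\ge0$,
\begin{equation}\label{mecke}
E\int_0^m f(t,\omega)\,\omega(dt)=E\int_0^m f(t,\omega+\delta_t)\,dt .
\end{equation}

Fix $A$ with $a=\pi(A)\in(0,1)$, and let $\ell=\log(1/a)$. Put
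$$
M_t=\int_\Omega1_A(\omega_{\le t}+\eta_{>t})\,\pi(d\eta),\qquad
M_t^+=\int_\Omega1_A(\omega_{<t}+\delta_t+\eta_{>t})\,\pi(d\eta).
$$
Then $M$ is a right-continuous version of $\pi(A\mid{\cal F}_t)$. Its left limit $M_{t-}$ is obtained by replacing $\omega_{\le t}$ with $\omega_{<t}$. The Clark formula, cf.\ \cite[Prop.~2.4]{HP}, reads
\begin{equation}\label{clark}
M_t=a+\int_0^t(M_s^+-M_{s-})\,(\omega(ds)-ds).
\end{equation}
Let $Q=\pi(\,\cdot\mid A)$, and define the predictable process
$$
r_t=M_t^+/M_{t-}\quad\mbox{if }M_{t-}>0,\qquad r_t=1\quad\mbox{otherwise}.
$$

\begin{lemma}\label{cond}
The paths of $(r_t)$ are $Q$-a.s.\ bounded. For predictable $u\ge0$,
\begin{align}
E_Q\int_0^m u_t\,\omega(dt)&=E_Q\int_0^m u_tr_t\,dt,\label{int}\\
E\int_0^m u_t|M_t^+-M_{t-}|\,dt&=a\,E_Q\int_0^m u_t|r_t-1|\,dt.\label{change}
\end{align}
With $L_t=\int_0^t\log r_s\,(\omega(ds)-r_s\,ds)$, we have
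\begin{equation}\label{ent}
\int_0^mH(r_t)\,dt=\ell-L_m\quad Q\mbox{-a.s.},\qquad E_Q\int_0^mH(r_t)\,dt=\ell .
\end{equation}
\end{lemma}

\begin{Proof}
A nonnegative martingale stays at zero once it or its left limit vanishes. Since $M_m=1$ on $A$, we have $\inf_tM_t>0$ $Q$-a.s., and $r_t\le1/\inf_sM_s$. Conditioning on $\omega_{<t}$ and using \eqref{mecke} gives
$$
aE_Q\int_0^m u_t\,dt=E\int_0^m u_tM_{t-}\,dt,\qquad aE_Q\int_0^m u_t\,\omega(dt)=E\int_0^m u_tM_t^+\,dt .
$$
Taking $u_t=1_{\{M_{t-}=0\}}$ in the second identity shows that $M_t^+=r_tM_{t-}$, $dt\otimes\pi$-a.e. This proves \eqref{int} and \eqref{change}.

By \eqref{int}, $\omega$ has stochastic intensity $(r_t)$ under $Q$. Hence, cf.\ \cite{Br}, for predictable $u$ and a stopping time $\tau\le m$,
\begin{equation}\label{iso}
E_Q\Big[\Big(\int_0^\tau u_t\,(\omega(dt)-r_t\,dt)\Big)^2\Big]=E_Q\int_0^\tau u_t^2r_t\,dt
\end{equation}
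whenever the right side is finite, and the stochastic integral is then centered.

By \eqref{clark}, $M$ is multiplied by $r_t$ at each point of $\omega$, and $M'=-(r-1)M$ between points. Thus $Q$-a.s.
$$
\log(M_t/a)=\int_0^t\log r_s\,\omega(ds)-\int_0^t(r_s-1)\,ds=\int_0^tH(r_s)\,ds+L_t ,
$$
and $t=m$ gives the first part of \eqref{ent}. For $j>1/a$ let $\tau_j=m\wedge\inf\{t:M_t<1/j\}$. Since $r_t\le j$ up to time $\tau_j$, the variable $L_{\tau_j}$ is centered, so
$$
E_Q\int_0^{\tau_j}H(r_t)\,dt=\ell+a^{-1}E[M_{\tau_j}\log M_{\tau_j}].
$$
Almost surely, $\tau_j=m$ for large $j$ on $A$, and $M_{\tau_j}\le1/j$ on $A^c$. The last expectation therefore tends to zero.
\end{Proof}

\section{Forward and backward weights}\label{s3}

Each edge $\{\omega,\omega+\delta_t\}$ between $A$ and $A^c$ is a forward edge at one endpoint and a backward edge at the other. The next lemma counts it from both ends.

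\begin{lemma}\label{edges}
For predictable $u\ge0$,
\begin{align*}
E\Big[1_A\int_0^m u_t|D_t1_A|\,\omega(dt)\Big]&=E\Big[1_{A^c}\int_0^m u_t|D_t1_A|\,dt\Big]\ge E\int_0^m u_t(M_t^+-M_{t-})^+dt,\\
E\Big[1_{A^c}\int_0^m u_t|D_t1_A|\,\omega(dt)\Big]&=E\Big[1_{A}\int_0^m u_t|D_t1_A|\,dt\Big]\ge E\int_0^m u_t(M_{t-}-M_t^+)^+dt .
\end{align*}
\end{lemma}

\begin{Proof}
By \eqref{mecke} and $u_t(\omega+\delta_t)=u_t(\omega)$, the first two expectations both equal $E\int_0^m u_t\,(1_A(\omega+\delta_t)-1_A(\omega))^+dt$. Now condition on $\omega_{<t}$ and apply Jensen's inequality. The second line follows by exchanging $A$ and $A^c$.
\end{Proof}

We shall give weight $G(r_t)^{1/q}$ to forward edges and weight $G(r_t)^{1/q}w(r_t)$ to backward edges. Under $Q$ the points of $\omega$ arrive at rate $r_t$. So if $rw(r)^q\le1$, the $q$-th powers of both weights accumulate at mean rate at most $G(r_t)$.

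\begin{prop}\label{weights}
Let $G,w:[0,\infty)\to[0,\infty)$ be measurable, with $G$ locally bounded. Assume that $rw(r)^q\le1$ and $G(r)w(r)^q\le b$ for all $r$. Put
$$
\phi(r)=|r-1|^p(1+w(r))^p,\qquad U_t=\int_0^tG(r_s)\,ds .
$$
For every $\Lambda>0$ there are a stopping time $\tau\le m$ and a random variable $Y\ge0$ with $E_Q[Y]\le2\sqrt{b\Lambda}$ such that, $Q$-a.s.,
\begin{equation}\label{stop}
U_\tau\le\Lambda,\qquad U_\tau\ge\Lambda-Y\ \mbox{ on }\{\tau<m\},
\end{equation}
and
\begin{equation}\label{gain}
S_p(A)\ge\frac{2^{-1/p}\,a}{(\Lambda+b)^{1/q}}\;E_Q\int_0^\tau G(r_t)^{1/q}\phi(r_t)^{1/p}\,dt .
\end{equation}
\end{prop}

\begin{Proof}
For every $\omega\in\Omega$ define
\begin{align*}
v_t^{\rm in}&=G(r_t)^{1/q}\big(w(r_t)1_{\{r_t>1,\ t\in\omega\}}+1_{\{r_t<1,\ t\notin\omega\}}\big),\\
v_t^{\rm out}&=G(r_t)^{1/q}\big(1_{\{r_t>1,\ t\notin\omega\}}+w(r_t)1_{\{r_t<1,\ t\in\omega\}}\big).
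\end{align*}
For $i\in\{{\rm in},{\rm out}\}$ let $W^i$ be the measure $(v^i)^q\,d(\sigma+\omega)$ on $[0,m]$. Its atoms have mass at most $b$. Let
$$
T=\{t\in[0,m]:\ U_t<\Lambda,\ W^{\rm in}([0,t))<\Lambda,\ W^{\rm out}([0,t))<\Lambda\}.
$$
This is an interval containing $0$, its indicator is predictable, and $\tau=\sup T$ is a stopping time. For every $\omega$ we have $W^i(T)\le\Lambda+b$. By H\"older's inequality,
$$
(\Lambda+b)^{1/q}\,|D1_A|_{L^p(\sigma+\omega)}\ \ge\ \int_T\big(1_Av^{\rm in}_t+1_{A^c}v^{\rm out}_t\big)|D_t1_A|\,(dt+\omega(dt)).
$$
The right side is a sum of four terms, each covered by Lemma~\ref{edges}. Its expectation is therefore at least
$$
E\int_TG(r_t)^{1/q}(1+w(r_t))\,|M_t^+-M_{t-}|\,dt .
$$
Together with \eqref{change} this proves \eqref{gain}.

Under $Q$ the process $U$ is finite and continuous, so $U_\tau\le\Lambda$. The measures $W^i$ are finite. If $\tau<m$, right-continuity shows that one of $U_\tau$, $W^{\rm in}([0,\tau])$, $W^{\rm out}([0,\tau])$ is at least $\Lambda$. Let
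$$
Z^{\rm in}=\int_0^\tau1_{\{r_t>1\}}G(r_t)w(r_t)^q\,(\omega(dt)-r_t\,dt),
$$
and define $Z^{\rm out}$ in the same way with $1_{\{r_t<1\}}$. Since $rw(r)^q\le1$, we have $W^i([0,\tau])\le U_\tau+Z^i$. By \eqref{iso},
$$
E_Q[(Z^i)^2]\le E_Q\int_0^\tau G(r_t)^2w(r_t)^{2q}r_t\,dt\le b\,E_Q[U_\tau]\le b\Lambda .
$$
So $Y=|Z^{\rm in}|+|Z^{\rm out}|$ has the required properties.
\end{Proof}

\section{Some explicit computations}\label{s4}

The largest admissible backward factor is $w(r)=r^{-1/q}$, for which $\phi=\psi$. We compare $\psi$ with affine functions of $H$. For $r>1$ let
$$
\beta(r)=\frac{\psi'(r)}{\log r},\qquad\gamma(r)=\beta(r)H(r)-\psi(r).
$$

\begin{lemma}\label{tangent}
The function $\gamma$ has a unique zero $r_p$ in $(1,\infty)$, and $\gamma>0$ on $(r_p,\infty)$. The ratio $\psi/H$ decreases strictly on $(1,r_p]$ and increases strictly on $[r_p,\infty)$. Its minimum $\beta(r_p)=2\kappa_p^p$ is nondegenerate. For every $\rho\ge r_p$,
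\begin{equation}\label{tan}
\psi(r)\ge\beta(\rho)H(r)-\gamma(\rho),\qquad r>0 .
\end{equation}
\end{lemma}

Prop.~\ref{weights} requires bounded backward weights. The next lemma shows that $r^{-1/q}$ can be truncated without losing \eqref{tan}.

\begin{lemma}\label{trunc}
There is $R\ge2$, depending only on $p$, with the following property. For $\rho\ge r_p$ let
$$
w(r)=\min(r^{-1/q},R^{1/q})\,1_{\{r\le R\rho\}},\qquad\phi(r)=|r-1|^p(1+w(r))^p .
$$
Then for all $r\ge0$:
\begin{description}
\item{a)} $\phi(r)\ge\beta(\rho)H(r)-\gamma(\rho)$, and $\beta(\rho)\le8\rho^{p-1}/\log\rho$;
\item{b)} $\phi(r)w(r)^q\le C\rho^{p-1}$;
\item{c)} $r\log^2r\le C(\log\rho)H(r)+C\rho^{1-p}(\log\rho)^2\phi(r)$.
\end{description}
If $\rho=r_p$, then moreover
\begin{description}
\item{d)} $H(r)^{1/q}\phi(r)^{1/p}\ge H(r)\big(\beta(r_p)^{1/p}+c\min(1,(r-r_p)^2)\big)$;
\item{e)} $r\log^2r\le CH(r)^{1/q}\phi(r)^{1/p}$.
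\end{description}
\end{lemma}

Both lemmas are proved in the appendix. The same function $\psi$ appears in the surface measure of count events.

\begin{prop}\label{count}
Let $A=\{\omega(B)\ge n\}$ with $n\ge1$ and $\sigma(B)=\mu>0$, and let $P_j=e^{-\mu}\mu^j/j!$. Then
\begin{equation}\label{exact}
S_p(A)=2^{-1/p}\big(n^{1/p}P_n+\mu^{1/p}P_{n-1}\big).
\end{equation}
If $r=n/\mu\ge\sqrt{r_p}$, then $(1-C/n)\,S_p(A)\le\pi(A)\,(\mu\psi(r)/2)^{1/p}$.
\end{prop}

\begin{Proof}
The quantity $|D1_A|^p_{L^p(\sigma+\omega)}$ equals $n$ on $\{\omega(B)=n\}$, equals $\mu$ on $\{\omega(B)=n-1\}$, and vanishes elsewhere. This gives \eqref{exact}. For $r>1$, the relation $P_{n-1}=rP_n$ turns it into
$$
S_p(A)=\frac{r}{r-1}\,P_n\,(\mu\psi(r)/2)^{1/p}.
$$
For $r\ge\sqrt{r_p}$ we also have
$$
\frac{\pi(A)}{P_n}=\sum_{j\ge0}r^{-j}\prod_{i=1}^j\Big(1+\frac in\Big)^{-1}\ge\sum_{j\ge0}r^{-j}\Big(1-\frac{j(j+1)}{2n}\Big)\ge\frac r{r-1}\Big(1-\frac Cn\Big).
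$$
\end{Proof}

As an example take $p=2$, and let $\mu\to\infty$ with $\pi(A)\to a$. By the local central limit theorem, the inner and outer terms in \eqref{exact} each tend to $I(a)/\sqrt2$. Their sum $\sqrt2I(a)$ is asymptotic to $2a\sqrt{\log(1/a)}$ for small $a$. This is not optimal, because
$$
\kappa_2^2\le\frac{\psi(2)}{2H(2)}=\frac{(1+2^{-1/2})^2}{4\log2-2}<4 .
$$
For $n=1$, on the other hand, the inner term is at most $\pi(A)/\sqrt2$. Adding separate lower bounds for the inner and outer surface measures can therefore give no more than $(1+o(1))\,a\sqrt{\log(1/a)}$.

\section{The isoperimetric function at small volume}\label{s5}

Given $a\in(0,1)$ and $\ell=\log(1/a)$, define $\lambda$, $\rho\ge r_p$, $k$ and $V$ by
\begin{equation}\label{param}
\lambda=\min\Big(m,\frac{\ell}{H(r_p)}\Big),\quad\lambda H(\rho)=\ell,\quad k=\lambda\rho,\quad V=a\Big(\frac{\lambda\psi(\rho)}2\Big)^{1/p}.
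\end{equation}
By Lemma~\ref{tangent}, $V$ is the right side of \eqref{intro}.

\begin{theorem}\label{main}
Let $1<p\le2$.
\begin{description}
\item{(i)} For every $m>0$ and every $A$ with $\pi(A)=a\in(0,1)$,
$$
S_p(A)\ge(1-Ck^{-1/2})\,V .
$$
\item{(ii)} For each $m_0>0$ there are $a_0,C_0>0$, depending only on $p$ and $m_0$, with the following property. If $m\ge m_0$ and $a\le a_0$, then some event $A=\{\omega(B)\ge n\}$ satisfies $\pi(A)=a$ and
$$
S_p(A)\le\Big(1+C_0\frac{\log^2k}{k}\Big)V .
$$
\end{description}
In particular, as $a\to0$, uniformly in $m\ge m_0$,
$$
J_p(a)=\Big(1+O\Big(\sqrt{\frac{\log\ell}{\ell}}\Big)\Big)V .
$$
\end{theorem}

\begin{Proof}[Proof of (i)]
We may assume $k\ge1$. Write $\beta=\beta(\rho)$, $\gamma=\gamma(\rho)\ge0$ and $\Lambda=\lambda\psi(\rho)$. Either $\lambda=m$, or $\rho=r_p$ and $\gamma=0$. In both cases
\begin{equation}\label{lam}
\beta\ell-m\gamma=\lambda(\beta H(\rho)-\gamma)=\Lambda .
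\end{equation}
Since $\rho\ge r_p>1$, we also have
\begin{equation}\label{size}
c\,k\rho^{p-1}\le\Lambda\le4k\rho^{p-1},\qquad\ell\le k\log\rho .
\end{equation}
Take $w$ and $\phi$ from Lemma~\ref{trunc}, and apply Prop.~\ref{weights} with $G=\phi$. By Lemma~\ref{trunc}~b) and \eqref{size} we can take $b=C\Lambda/k$. We obtain
\begin{equation}\label{first}
S_p(A)\ge2^{-1/p}a\,\Lambda^{-1/q}(1+C/k)^{-1/q}\,E_Q[U_\tau],\qquad E_Q[Y]\le C\Lambda k^{-1/2}.
\end{equation}

On $\{\tau=m\}$, Lemma~\ref{trunc}~a), \eqref{ent} and \eqref{lam} give
$$
U_\tau\ge\beta\int_0^mH(r_t)\,dt-m\gamma=\Lambda-\beta L_\tau .
$$
Together with \eqref{stop}, this shows that $Q$-a.s.
\begin{equation}\label{second}
U_\tau\ge\Lambda-Y-\beta|L_\tau| .
\end{equation}

It remains to bound $L_\tau$. We have $\int_0^\tau\phi(r_t)\,dt\le\Lambda$, hence also
$$
\int_0^\tau H(r_t)\,dt\le\frac{\Lambda+m\gamma}{\beta}=\ell .
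$$
By \eqref{iso}, Lemma~\ref{trunc}~c) and \eqref{size},
$$
E_Q[L_\tau^2]=E_Q\int_0^\tau r_t\log^2r_t\,dt\le C\ell\log\rho+C\rho^{1-p}(\log\rho)^2\Lambda\le Ck\log^2\rho .
$$
Since $\beta\le8\rho^{p-1}/\log\rho$, it follows that
$$
\beta\,E_Q[|L_\tau|]\le C\rho^{p-1}\sqrt k\le C\Lambda k^{-1/2}.
$$
Thus \eqref{second} yields $E_Q[U_\tau]\ge\Lambda(1-Ck^{-1/2})$, and \eqref{first} completes the proof.
\end{Proof}

\begin{Proof}[Proof of (ii)]
Here constants may also depend on $m_0$. For small $a$ we have $\lambda\ge m_0$, so $\rho\le k/m_0$ and $\ell\le k\log(k/m_0)$. Consequently $k\ge c\ell/\log\ell$ is large, and $\log\rho\le C\log k$. The last assertion of the theorem will therefore follow from (i) and (ii).

The function $\Theta(x,\mu)=x\log(x/\mu)-x+\mu$ is convex on $(0,\infty)^2$. Its gradient is $(\log(x/\mu),\,1-x/\mu)$, and $\Theta(k,\lambda)=\ell$. Let $N_\mu$ be a Poisson variable with mean $\mu$. The bound $n!\le e\sqrt n\,(n/e)^n$ and Chernoff's inequality give
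$$
\frac{e^{-\Theta(n,\mu)}}{e\sqrt n}\le P(N_\mu\ge n)\le e^{-\Theta(n,\mu)},\qquad0<\mu\le n .
$$
Choose $n=\lfloor k-2\log k/\log r_p\rfloor$. For large $k$ we have $n/\lambda\ge\sqrt{r_p}$, so by convexity
$$
\Theta(n,\lambda)\le\ell-(k-n)\log(n/\lambda)\le\ell-\log k .
$$
Hence $P(N_\lambda\ge n)\ge a$. Convexity also gives, for $0<\varepsilon<1$,
$$
\Theta(n,(1-\varepsilon)\lambda)\ge\ell-(k-n)\log\rho+\varepsilon\lambda(\rho-1)\ge\ell-C\log^2k+\varepsilon k(1-1/r_p).
$$
This is at least $\ell$ if $\varepsilon$ is a large enough constant multiple of $(\log^2k)/k$. By continuity there is $\mu\in[(1-\varepsilon)\lambda,\lambda]$ with $P(N_\mu\ge n)=a$.

Since $\mu\le m$, we can take $B=[0,\mu]$. The ratio $r=n/\mu$ lies between $\sqrt{r_p}$ and $\rho/(1-\varepsilon)$. As $\psi$ increases on $(1,\infty)$, we get $\mu\psi(r)\le(1+C\varepsilon)\lambda\psi(\rho)$, and Prop.~\ref{count} applies.
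\end{Proof}

\begin{corollary}\label{regimes}
Let $1<p\le2$ and $a\to0$.
\begin{description}
\item{a)} Uniformly in $m\ge\ell/H(r_p)$, we have $J_p(a)=\kappa_p\,a\,\ell^{1/p}\,(1+O(\ell^{-1/2}))$.
\item{b)} For fixed $m>0$,
$$
J_p(a)\sim\frac{1}{2^{1/p}m^{1/q}}\;\frac{a\log(1/a)}{\log\log(1/a)} .
$$
\end{description}
\end{corollary}

\begin{Proof}
In case a), $\rho=r_p$ and $k$ is a constant multiple of $\ell$. In case b), $\lambda=m$ for small $a$, and $\psi(\rho)^{1/p}\sim\rho\sim\ell/(m\log\ell)$.
\end{Proof}

\section{A remark on almost optimal sets}\label{s6}

By \eqref{ent}, $\ell^{-1}H(r_t)\,dt\,dQ$ is a probability measure. It describes where the entropy $\ell$ of $Q$ relative to $\pi$ is produced. Under this measure, the distance from $r_t$ to $r_p$ is measured by
$$
\Delta(A)=\frac1\ell\,E_Q\int_0^mH(r_t)\min\big(1,(r_t-r_p)^2\big)\,dt\ \in[0,1].
$$
This quantity depends on the identification of $X$ with $[0,m]$. The following bound holds for every such identification.

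\begin{theorem}\label{stab}
Let $1<p\le2$. For every $m>0$ and every $A$ with $\pi(A)=a\in(0,1)$,
$$
S_p(A)\ge a\,\ell^{1/p}\big(\kappa_p+c\,\Delta(A)-C\ell^{-1/2}\big).
$$
\end{theorem}

\begin{Proof}
We may assume $\ell\ge1$. Take $w$ and $\phi$ from Lemma~\ref{trunc} with $\rho=r_p$. Write $\beta=\beta(r_p)$, and let $c_1$ be the constant in part d). Since $Hw^q\le C$, we can apply Prop.~\ref{weights} with $G=H$, $\Lambda=\ell$ and $b=C$. It gives
$$
S_p(A)\ge2^{-1/p}a\,(\ell+C)^{-1/q}\,\Gamma,\qquad\Gamma=E_Q\int_0^\tau H(r_t)^{1/q}\phi(r_t)^{1/p}\,dt .
$$
As $\kappa_p=(\beta/2)^{1/p}$, it suffices to show that
\begin{equation}\label{goal}
\Gamma\ge\big(\beta^{1/p}+c_1\Delta(A)\big)\ell-C\sqrt\ell .
\end{equation}
This is clear if $\Gamma\ge(\beta^{1/p}+c_1)\ell$. Otherwise, \eqref{iso} and Lemma~\ref{trunc}~e) give $E_Q[L_\tau^2]\le C\Gamma\le C\ell$. By \eqref{stop} and the first part of \eqref{ent},
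$$
\int_0^\tau H(r_t)\,dt\ge\ell-Y-|L_\tau| .
$$
Taking expectations and using the second part of \eqref{ent}, we find
$$
E_Q\int_\tau^mH(r_t)\,dt\le C\sqrt\ell .
$$
Integrating Lemma~\ref{trunc}~d) over $[0,\tau]$ now gives \eqref{goal}.
\end{Proof}

Dropping $\Delta(A)$ and taking $p=2$ proves \eqref{free}. The constant $\kappa_2$ is optimal by Corollary~\ref{regimes}~a). More generally, any sequence of sets with $a\to0$ and $S_p(A)\sim\kappa_p\,a\,\ell^{1/p}$ must satisfy $\Delta(A)\to0$.

These results do not determine $J_p$ at a fixed volume, and we have not treated $p=1$ or $p>2$. The factor $\kappa_2/\sqrt2\approx1.373$ is not valid at all volumes. Indeed, if $m\ge\log2$, then \eqref{exact} with $n=1$ and $\mu=\log2$ gives
$$
J_2(1/2)\le\frac{\log2+\sqrt{\log2}}{2\sqrt2}\approx1.352\,I(1/2).
$$
We do not know whether equality holds.

\section{Appendix}

Write $\theta=1/q$, so that $\theta p=p-1$. For $r>1$ we have $\psi=\chi^p$, where
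$$
\chi(r)=(r-1)(1+r^{-\theta}),\qquad\chi'(r)=1+(1-\theta)r^{-\theta}+\theta r^{-1-\theta}\in[1,2].
$$

\begin{Proof}[Proof of Lemma~\ref{tangent}]
For $x>0$,
$$
\beta(e^x)=p\,x^{p-2}\Big(\frac{e^x-1}x\Big)^{p-1}(1+e^{-\theta x})^{p-1}\big(1+(1-\theta)e^{-\theta x}+\theta e^{-(1+\theta)x}\big).
$$
Since $p\le2$, the factor $x^{p-2}$ is log-convex. The others are positive powers of nondegenerate mixtures of exponentials. Hence $\log\beta(e^x)$ has positive second derivative. As $x\to0$, its first derivative tends to $-\infty$ if $p<2$, and to $\frac12-\frac14-\frac12<0$ if $p=2$. Also $\beta(r)\to\infty$ as $r\to\infty$. So there is $\bar r>1$ such that $\beta'<0$ on $(1,\bar r)$ and $\beta'>0$ on $(\bar r,\infty)$.

We have $\gamma(1+)=0$ and $\gamma'=\beta'H$. Therefore $\gamma$ is negative on $(1,\bar r]$ and then increases to $+\infty$. It has a unique zero $r_p>\bar r$, and $\gamma'(r_p)>0$. The assertions about $\psi/H$ follow from $(\psi/H)'=\gamma(r)\log r/H(r)^2$.

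Fix $\rho\ge r_p$ and let $g=\psi-\beta(\rho)H$. Then $g'(r)=(\beta(r)-\beta(\rho))\log r$ for $r>1$. The set where $g'<0$ is an interval with right endpoint $\rho$. Thus
$$
\min_{r\ge1}g(r)=\min(g(1),g(\rho))=\min(0,-\gamma(\rho))=-\gamma(\rho),
$$
which is \eqref{tan} for $r\ge1$. For $0<r<1$ we use the relations
\begin{equation}\label{sym}
\psi(r)=r\,\psi(1/r),\qquad rH(1/r)-H(r)=2(r-1)-(1+r)\log r>0 .
\end{equation}
They give $\psi(r)\ge\beta(\rho)\,rH(1/r)-r\gamma(\rho)\ge\beta(\rho)H(r)-\gamma(\rho)$.
\end{Proof}

\begin{Proof}[Proof of Lemma~\ref{trunc}]
The bound on $\beta(\rho)$ follows from $\psi'(\rho)\le2p(2\rho)^{p-1}\le8\rho^{p-1}$. On $[1/R,R\rho]$ we have $\phi=\psi$, so a) holds there by \eqref{tan}. We choose $R$ so that
\begin{equation}\label{outside}
\phi(r)\ge2\big(\beta(\rho)H(r)-\gamma(\rho)\big),\qquad r\notin[1/R,R\rho].
\end{equation}
For $r<1/R$ we have $H(r)\le1=H(e)$. By \eqref{tan} the right side of \eqref{outside} is then at most $2\psi(e)$, while $\phi(r)\ge(R^\theta/2)^p$. For $r=y\rho$ with $y>R$ we have $\phi(r)\ge r^p/4$ and $H(r)\le r\log r$, so
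$$
\frac{\beta(\rho)H(r)}{\phi(r)}\le32\,y^{1-p}\Big(1+\frac{\log y}{\log r_p}\Big).
$$
Thus \eqref{outside} holds for a large $R$ depending only on $p$. Since $\phi\ge0$, this proves a).

For b), the product $\phi w^q$ is at most $R(1+R^\theta)^p$ on $[0,1]$, is at most $4r^{p-1}$ on $[1,R\rho]$, and vanishes beyond.

For c), comparison near $0$, $1$ and $\infty$ shows that $r\log^2r\le C\log(e+r)H(r)$ for all $r\ge0$. This settles the range $r\le R\rho$. For $r=y\rho$ with $y>R$,
$$
\frac{r\log^2r}{\phi(r)}\le4\rho^{1-p}(\log\rho)^2\,y^{1-p}\Big(1+\frac{\log y}{\log r_p}\Big)^2\le C\rho^{1-p}(\log\rho)^2 .
$$

Now let $\rho=r_p$, so that $\gamma(\rho)=0$. For d) it suffices to show that
$$
\frac{\phi(r)}{H(r)}\ge\beta(r_p)+c\min(1,(r-r_p)^2),\qquad r\ne1 .
$$
Outside $[1/R,Rr_p]$ this follows from \eqref{outside}, and on $(1,Rr_p]$ from Lemma~\ref{tangent}. For $1/R\le r<1$, \eqref{sym} gives
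$$
\frac{\phi(r)}{H(r)}=\frac{\psi(1/r)}{H(1/r)}\cdot\frac{rH(1/r)}{H(r)} .
$$
The first factor is at least $\beta(r_p)$, and is bounded away from that value when $1/r\le\sqrt{r_p}$. The second exceeds $1$, and is bounded away from $1$ when $\sqrt{r_p}\le1/r\le R$. This proves d).

Finally, on $[0,Rr_p]$ we have $r\log^2r\le CH(r)$, so e) follows from d). For $r>Rr_p$ it follows from $H(r)^{1/q}\phi(r)^{1/p}\ge c\,r^{1+1/q}$.
\end{Proof}

\end{document}
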